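\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathcal{F}}

\title{\bf\Large Markov Switching Asymmetric GARCH Model:\\ A Short Proof of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the stability theorem of Alemohammad, Rezakhah and
Alizadeh on the Markov switching smooth transition GARCH model. The logistic
weights of two opposite shocks add up to one, so the weights cancel from the
second moments, which then satisfy an exact linear recursion. Summing a
geometric series gives the theorem, with no truncation and no tail estimates.
The same recursion shows that the variance converges, gives its limit, and
provides a necessary and sufficient condition for stability.

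\medskip\noindent
{\it Keywords:} Markov switching, Smooth transition, Second moment, Spectral radius.

\noindent
{\it Mathematics Subject Classification:} 60J10, 62M10.
\end{abstract}

\section{Introduction}
Whether the variance remains finite is a basic question for the volatility
models that descend from Engle \cite{engle} and Bollerslev \cite{bollerslev}.
Hamilton and Susmel \cite{hamilton} let the parameters depend on a hidden Markov
chain, and Haas et al.\ \cite{haas} proposed the Markov switching GARCH
(MS-GARCH) model in which one GARCH equation runs for each regime. Its second
moments obey a linear recursion, so its stability is decided by the spectral
radius of a block matrix, see \cite{haas}, Liu \cite{liu} and Abramson and Cohen
\cite{abramson}.

Another line of work lets volatility respond to the sign of a shock. The
response changes abruptly in the model of Glosten et al.\ \cite{glosten}, and
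through a logistic function in those of Hagerud \cite{hagerud},
Gonz\'alez-Rivera \cite{gonzalez} and Lubrano \cite{lubrano}. Alemohammad et
al.\ \cite{ara} joined the two lines in the Markov switching smooth transition
GARCH (MS-STGARCH) model. Their main theorem bounds the asymptotic variance under
a spectral radius condition. They regard the logistic weights as an obstacle to
an exact calculation. So, following Medeiros and Veiga \cite{medeiros}, they
truncate the shock at a level $M$, approximate the weight within $\delta$ on each
tail, and estimate the three resulting pieces separately. This is the only earlier
proof of the theorem that we know. For related models, see the bounds in
\cite{component} and Mohammadi Basatini and Rezakhah \cite{basatini}.

In this paper we replace those estimates by the identity $w(y)+w(-y)=1$ for the
logistic function. It shows that the MS-STGARCH model has the same second moments
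as an MS-GARCH model with averaged ARCH coefficients. The theorem of \cite{ara}
follows in a few lines, for all values of $\delta$ and $M$. We also obtain the
existence of the limiting variance, whereas a recursive inequality controls only
the upper limit.

The ingredients are classical. Averaging two ARCH coefficients over a symmetric
shock is the usual calculation for the single regime model of \cite{glosten}, and
the logistic weight is centered to an odd function in \cite{hagerud} and
\cite{gonzalez}. Symmetry of the shocks is also used in \cite{ara}, after the
truncation. Splitting moments according to the current regime is the method of
Francq and Zako\"{\i}an \cite{francq} and of \cite{abramson}. Our contribution is
to observe that this method applies exactly to the MS-STGARCH model.

Section 2 recalls the model. The results are stated in Section 3, and Section 4
applies them to the parameter values of \cite{ara}. Section 5 concludes.
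Appendices A and B contain the whole proof of the main theorem, and Appendix C
proves the exact stability criterion.

\section{Markov switching asymmetric GARCH model}
The MS-STGARCH model with $K$ regimes is given, for $t\geq0$ and
$m=1,\dots,K$, by
\begin{align}
y_t&=\varepsilon_t\sqrt{H_{Z_t,t}},\label{y}\\
H_{m,t+1}&=a_{0m}+y_t^2\,d_m(y_t)+b_mH_{m,t},\label{H}
\end{align}
where
\begin{equation}\label{d}
d_m(y)=a_{1m}\bigl(1-w_m(y)\bigr)+a_{2m}w_m(y),\qquad
w_m(y)=\frac{1}{1+\exp(-\gamma_m y)}.
\end{equation}
The parameters satisfy $a_{0m},\gamma_m>0$ and $a_{1m},a_{2m},b_m\geq0$. The
shocks $\varepsilon_t$ are iid standard normal. The regime process $\{Z_t\}$ is an
irreducible aperiodic Markov chain on $\{1,\dots,K\}$, independent of the shocks,
with transition probabilities $p_{jk}$ and stationary law $\pi$. Its initial law
is arbitrary, and $P(Z_t=k)\to\pi_k>0$ for every $k$.

Write $H_t=(H_{1,t},\dots,H_{K,t})'$. As usual, the initial vector $H_0$ is
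nonnegative, has finite mean, and does not anticipate the future. The last
condition means that $\{\varepsilon_t\}$ is independent of $(H_0,\{Z_t\})$, and
that $H_0$ is independent of $\{Z_t\}$ given $Z_0$. In particular, any fixed
nonnegative $H_0$ is allowed.

\section{Statistical properties of the model}
We first compute the expected volatilities one step ahead, and then turn to
stability. Inequalities between vectors or matrices are entrywise, $e_j$ is the
$j$th unit vector of $\mathbb{R}^K$, and
\[
a_0=(a_{01},\dots,a_{0K})',\qquad
\bar a=(\bar a_1,\dots,\bar a_K)',\qquad
\bar a_m=\frac{a_{1m}+a_{2m}}{2},\qquad
v=\operatorname{diag}(b_1,\dots,b_K).
\]

\subsection{Conditional variance}
Let $\F_t=\sigma(H_0,Z_0,\dots,Z_t,\varepsilon_0,\dots,\varepsilon_{t-1})$, so
that $H_t$ is $\F_t$-measurable. The logistic weights do not appear in the
following formula.

\begin{remark}\label{step}
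For all $t\geq0$ and $k=1,\dots,K$,
\begin{equation}\label{onestep}
E\bigl[H_{t+1}1_{\{Z_{t+1}=k\}}\mid\F_t\bigr]
=p_{Z_t,k}\bigl(a_0+(\bar a\,e_{Z_t}'+v)H_t\bigr).
\end{equation}
\end{remark}
\noindent{\bf Proof.} See Appendix A.

\subsection{Stability}
The process is called asymptotically stable in variance if
$\sup_tE(y_t^2)<\infty$. We keep the notation of \cite{ara}. Fix $\delta\geq0$ and
$M\geq0$, and let $u,\Omega\in\mathbb{R}^K$ have the entries
\[
u_m=a_{1m}+\bigl(\delta+\tfrac12\bigr)|a_{2m}-a_{1m}|,\qquad
\Omega_m=a_{0m}+|a_{2m}-a_{1m}|M^2 .
\]
Let $q_{jk}=\pi_jp_{jk}/\pi_k$, which is the probability
$P(Z_{t-1}=j\mid Z_t=k)$ for the stationary chain. Let $C$ and $D$ be the
$K^2$-by-$K^2$ matrices whose blocks in block row $k$ and block column $j$ are
\begin{equation}\label{CD}
C_{jk}=q_{jk}(u\,e_j'+v),\qquad D_{jk}=q_{jk}(\bar a\,e_j'+v).
\end{equation}
The matrix $C$ is that of \cite{ara}, and $D$ is its counterpart for the averaged
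coefficients. Put $\Pi=(\pi_1e_1',\dots,\pi_Ke_K')'$, and let $\dot\Omega$ and
$\dot a_0$ consist of $K$ stacked copies of $\Omega$ and $a_0$. We write $\rho$
for the spectral radius. The only matrix fact needed in the proofs is that
$\rho(B)<1$ if and only if $B^i\to0$, in which case $\sum_{i\geq0}B^i$ converges
to $(I-B)^{-1}$.

The next statement is Theorem 3.1 of \cite{ara}, with the value of the limit added.

\begin{theorem}\label{main}
Let $\{y_t\}$ be defined by \eqref{y}--\eqref{d}. If $\rho(C)<1$, then the process
is asymptotically stable in variance, $E(y_t^2)$ converges, and
\begin{equation}\label{limit}
\lim_{t\to\infty}E(y_t^2)=\Pi'(I-D)^{-1}\dot a_0\;\leq\;\Pi'(I-C)^{-1}\dot\Omega .
\end{equation}
\end{theorem}
\noindent{\bf Proof.} See Appendix B.

\medskip
The same argument leads to the exact condition, which does not involve $\delta$,
$M$ or the slopes $\gamma_m$. This is not needed for Theorem \ref{main}.

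\begin{theorem}\label{sharp}
The process is asymptotically stable in variance if and only if $\rho(D)<1$. In
that case $E(y_t^2)\to\Pi'(I-D)^{-1}\dot a_0$.
\end{theorem}
\noindent{\bf Proof.} See Appendix C.

\section{Simulated and empirical parameter values}
The spectral radius of a nonnegative matrix is at least its largest diagonal entry
and at most its largest row sum. Since $q_{kk}=p_{kk}$ and $\sum_jq_{jk}=1$, we
have for every $\delta\geq0$
\begin{equation}\label{bounds}
\rho(C)\geq\max_m\,p_{mm}\bigl(a_{1m}+\tfrac12|a_{2m}-a_{1m}|+b_m\bigr),\qquad
\rho(D)\leq\max_m\,(\bar a_m+b_m).
\end{equation}
Table \ref{tab} evaluates these bounds for the two-regime models of \cite{ara},
using the true values of their simulation (Table 2 there) and their posterior
means for the S\&P 500 (Table 6 there). In both cases the condition $\rho(C)<1$
fails for every $\delta$, while Theorem \ref{sharp} shows that the model is stable.

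\begin{table}[ht]
\centering\small
\caption{Bounds \eqref{bounds} for the two models of \cite{ara}.}\label{tab}
\smallskip
\begin{tabular}{lccccc}
\hline
 & $(a_{11},a_{21},b_1)$ & $(a_{12},a_{22},b_2)$ & $p_{22}$ & $\rho(C)$ & $\rho(D)$\\
\hline
Simulation & $(.200,.050,.500)$ & $(.700,.100,.250)$ & $.850$ & $\geq1.06$ & $\leq.650$\\
S\&P 500 & $(.276,.085,.289)$ & $(.677,.365,.264)$ & $.985$ & $\geq1.08$ & $\leq.785$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
The second moments of the MS-STGARCH model depend on the effects of negative and
positive shocks only through their average. The stability theorem of \cite{ara}
therefore reduces to comparing two geometric series. The proofs use only that the
shocks are symmetric with unit variance, and that the weights lie in $[0,1]$ and
satisfy $w_m(y)+w_m(-y)=1$. So both theorems also hold for standardized Student's
$t$ shocks with more than two degrees of freedom, and for other symmetric
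transition functions. For skewed shocks or a nonzero threshold the cancellation
is in general lost.

\begin{center}{\bf Appendix A}\end{center}
\noindent{\bf Proof of Remark \ref{step}.}
By \eqref{d}, $w_m(y)+w_m(-y)=1$, and hence $d_m(y)+d_m(-y)=2\bar a_m$. Given
$\F_t$, the variable $y_t$ is symmetric with variance $H_{Z_t,t}=e_{Z_t}'H_t$.
Therefore
\[
E\bigl[y_t^2d_m(y_t)\mid\F_t\bigr]
=\tfrac12E\bigl[y_t^2\bigl(d_m(y_t)+d_m(-y_t)\bigr)\mid\F_t\bigr]
=\bar a_m\,e_{Z_t}'H_t ,
\]
and \eqref{H} gives $E[H_{t+1}\mid\F_t]=a_0+(\bar a\,e_{Z_t}'+v)H_t$. By
induction, every $H_t$ has finite mean. Given $\F_t$, the vector $H_{t+1}$ is a
function of $\varepsilon_t$, so it is conditionally independent of the event
$\{Z_{t+1}=k\}$, whose conditional probability is $p_{Z_t,k}$. This proves
\eqref{onestep}.\qed

\begin{center}{\bf Appendix B}\end{center}
\noindent{\bf Proof of Theorem \ref{main}.}
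Let $A_t$ be the stack of the vectors $A_t(k)=E[H_t1_{\{Z_t=k\}}]/\pi_k$,
$k=1,\dots,K$. Then $E(y_t^2)=E(H_{Z_t,t})=\Pi'A_t$. Taking expectations in
\eqref{onestep} and dividing by $\pi_k$ gives
\[
A_{t+1}(k)=\frac{P(Z_{t+1}=k)}{\pi_k}\,a_0+\sum_{j=1}^Kq_{jk}(\bar a\,e_j'+v)A_t(j).
\]
That is, $A_{t+1}=c_{t+1}+DA_t$, where $0\leq c_t\to\dot a_0$ (and $c_t=\dot a_0$
if the chain is stationary). Hence
\begin{equation}\label{iterate}
A_t=D^tA_0+\sum_{i=0}^{t-1}D^ic_{t-i}.
\end{equation}
Now $\bar a_m=a_{1m}+\frac12(a_{2m}-a_{1m})\leq u_m$, so $0\leq D\leq C$ and
$0\leq D^i\leq C^i$ for all $i$. As $\rho(C)<1$, the series $\sum_iC^i$ converges,
and so does $\sum_iD^i$. By dominated convergence in \eqref{iterate}, and since
$\dot a_0\leq\dot\Omega$,
\[
\lim_{t\to\infty}A_t=\sum_{i\geq0}D^i\dot a_0=(I-D)^{-1}\dot a_0
\;\leq\;\sum_{i\geq0}C^i\dot\Omega=(I-C)^{-1}\dot\Omega .
\]
Multiplying by $\Pi'\geq0$ gives \eqref{limit}. The sequence $E(y_t^2)$ is finite
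and convergent, hence bounded.\qed

\begin{center}{\bf Appendix C}\end{center}
\noindent{\bf Proof of Theorem \ref{sharp}.}
Formula \eqref{iterate} holds without any spectral condition. If $\rho(D)<1$, it
gives $A_t\to(I-D)^{-1}\dot a_0$ as in Appendix B, which proves stability and the
value of the limit.

Conversely, suppose that $E(y_t^2)$ is bounded. By \eqref{H},
$H_{m,t}\geq a_{0m}\sum_{i<t}b_m^i$, so
\[
E(y_t^2)\geq P(Z_t=m)\,a_{0m}\sum_{i<t}b_m^i .
\]
Since $P(Z_t=m)\to\pi_m>0$, this forces $b_m<1$ for every $m$. Summing
\eqref{onestep} over $k$ and taking expectations, we get
\[
E(H_{m,t+1})=a_{0m}+\bar a_mE(y_t^2)+b_mE(H_{m,t}).
\]
Thus $E(H_t)$ is bounded, and so $A_t\leq L$ for some finite vector $L$ and all
$t$. All terms in \eqref{iterate} are nonnegative, so
$\sum_{i=0}^nD^ic_{t-i}\leq L$ for $t>n$. Letting $t\to\infty$ gives
$\sum_{i=0}^nD^i\dot a_0\leq L$ for every $n$, and hence $D^i\dot a_0\to0$. As
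$D\geq0$ and every entry of $\dot a_0$ is positive, $D^i\to0$. Therefore
$\rho(D)<1$.\qed

\end{document}
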